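# Limits of Low-Order Approximations to Induced Cardinality Under a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The induced cardinality (IC) of a slate is the expected number of its items that a user engages with under a determinantal point process. Gillenwater et al. [2018] approximate IC by truncating a geometric series at second order. We ask how much can be gained by keeping more terms or by combining them differently. A truncation at order $r$ sees the slate only through principal minors of size at most $r$, which are also exactly what engagement data from slates of size $r$ reveal.

For unrestricted real positive semi-definite kernels and $r\ge2$, we show that every approximation built from these minors errs by a factor $k^{\Omega(1/(r\log r))}$, up to a constant, on some slate of size $k$. Every algorithm that selects a slate from them suffers a loss of the same form. Conversely, exact minors suffice to estimate and to maximize IC within a factor $O(k^{2/r})$. The order needed for a constant factor therefore lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. For kernels with eigenvalues at most $m-1$, we settle order two up to constants when $k\ge m^2$: the best accuracy is $\Theta(1/m)$ and the best randomized optimization ratio is $\Theta(1/\sqrt m)$.

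## 1 Introduction

A recommender system often has to judge a long list of items from what it knows about short ones. It may have been trained on a carousel that shows three items and be deployed on a page that shows a hundred. Or it may score the page using only pairwise similarities, because this is fast. Either way, it assumes that redundancy in a large set is visible in its small subsets.

Gillenwater et al. [2018] give a setting in which this assumption can be tested. They model engagement by a determinantal point process (DPP) and introduce the Maximum Induced Cardinality (MIC) problem, which asks for the slate with the most expected engagements. Their guarantee for general kernels comes from a second-order truncation of a series for IC. Its accuracy depends on the data, and they estimate the worst case as about $1/m$, where $m-1$ is the largest eigenvalue of the kernel. Other guarantees for this objective appear in work on Bayesian A-optimal design [Bian et al., 2017, Chamon and Ribeiro, 2017, Dereziński et al., 2020], whose algorithms use the whole kernel.

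In this paper we bound what any low-order method can achieve, with no limit on computation or training data. The closest earlier work concerns exact recovery of a matrix from its principal minors [Rising et al., 2015, Urschel et al., 2017, Aravind et al., 2026]. Urschel et al. show that recovery can require minors of every size, using two cycles that differ in one sign. Those two kernels have nearly the same IC, so their example leaves open whether small minors suffice for approximation. We show that no fixed size does, and that logarithmic size does. An analogous question for random utility models was studied by Chierichetti et al. [2024].

The rest of this section sets up the problem. Section 2 proves the main lower bound, Section 3 gives nearly matching algorithms, and Section 4 treats kernels with bounded eigenvalues.

### 1.1 Background

A *kernel* is a real symmetric positive semi-definite (PSD) matrix $L$ indexed by $[n]$. A user shown a slate $S\subseteq[n]$ engages with $E\subseteq S$ with probability $\det(L_E)/\det(I+L_S)$. The IC of $S$ is
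$$f(S)=\mathbb E|E|=\Phi(L_S),\qquad\text{where}\quad \Phi(A)=\sum_j\frac{\lambda_j(A)}{1+\lambda_j(A)} .$$
Both the rank and the trace of $A$ are upper bounds on $\Phi(A)$. We write $\mathrm{OPT}=\max_{|S|=k}f(S)$.

Item $i\in S$ is engaged with probability $\tau_i(S)=1-\det(I+L_{S\setminus i})/\det(I+L_S)$. We use the following facts from Gillenwater et al. [2018, Theorems 1 and 2, and Lemma 2.2 of their supplement]. The function $f$ is monotone and subadditive, and
$$f(S)=\sum_{i\in S}\tau_i(S),\qquad \tau_i(S)\ge\tau_i(W)\quad\text{for } i\in S\subseteq W. \tag{1}$$

The *similarity graph* of $L$ joins distinct items $i,j$ whenever $L_{ij}\ne0$. A *switching* of $L$ is a matrix $DLD$ with $D$ diagonal and $D_{ii}=\pm1$. Switching preserves all principal minors, and hence $f$ and $\tau$.

### 1.2 Recommender System Example

Suppose that we may show any slate of at most $r$ items, as often as we like. The probability of the response $E$, divided by the probability of no engagement, is $\det(L_E)$. Unlimited data therefore reveal exactly the principal minors of size at most $r$. We call two kernels *$r$-equivalent* if these minors agree.

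The same minors govern series truncations. By Newton's identities, they determine $\operatorname{Tr}P(L_S)$ for every slate $S$ and every polynomial $P$ of degree at most $r$.

### 1.3 Approximations of Order $r$

Throughout, $r\ge2$. A procedure has *order $r$* if it depends on $L$ only through the principal minors of size at most $r$ and the eigenvalues of the full matrix $L$. Granting the eigenvalues only strengthens our lower bounds.

The SIC and PIC methods of Gillenwater et al. both have order two. SIC maximizes the trace of a quadratic in $L_S$ whose coefficients depend on the largest eigenvalue. PIC begins by replacing each off-diagonal entry with $-|L_{ij}|$. Their third method, greedy on $f$ itself, is not of bounded order.

**Problem 1** (Estimation). Find a surrogate $g$ of order $r$ with the largest *accuracy* $c$, meaning that $c\,g(S)\le f(S)\le g(S)$ for every kernel and every slate of size $k$.

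**Problem 2** (Optimization). Find a possibly randomized algorithm of order $r$ with the largest *ratio*, meaning the infimum over kernels of $\mathbb Ef(S)/\mathrm{OPT}$, where $S$ is its output of size $k$.

Let $c_r(k)$ be the best accuracy in Problem 1. Let $c_r(k,m)$ be the best accuracy over kernels with eigenvalues at most $m-1$. The number of items $n$ is unrestricted. Procedures receive no side information, such as item features or the signs of kernel entries.

## 2 Limits of Low-Order Approximations

We first reduce both problems to finding two $r$-equivalent kernels with very different values of $\Phi$.

**Lemma 1.** *Let $A^+,A^-$ be $r$-equivalent kernels of size $k_0\le k$, with $\Phi(A^+)\le\alpha k_0$ and $\Phi(A^-)\ge\beta k_0$, where $\alpha,\beta>0$. Then every surrogate of order $r$ has accuracy at most $\alpha/\beta$, and every algorithm of order $r$ has ratio at most $\sqrt{8\alpha}/\beta$. The kernels witnessing these bounds are direct sums of copies of $A^+$, $A^-$ and $0$.*

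*Proof.* Take the direct sum of $\lfloor k/k_0\rfloor$ copies of $A^\pm$ and pad it with zeros to a $k\times k$ kernel $\bar A^\pm$. Let $k'=k_0\lfloor k/k_0\rfloor>k/2$. For $j\in[q]$, let $L^{(j)}$ have $q$ diagonal blocks, with $\bar A^-$ in block $j$ and $\bar A^+$ in the others. These kernels are $r$-equivalent and have the same eigenvalues, so a procedure of order $r$ behaves identically on all of them.

For a surrogate, take $q=2$ and let $S$ be the first block. Then $\beta k'\le g(S)\le\alpha k'/c$.

For an algorithm, some block $j$ contains at most $k/q$ items of the output in expectation. Under $L^{(j)}$, each other block contributes at most $\alpha k'$. With $q=\lceil\sqrt{k/(\alpha k')}\,\rceil$,
$$\mathbb Ef(S)\le(q-1)\alpha k'+k/q\le2\sqrt{\alpha k'k}.$$
Dividing by $\mathrm{OPT}\ge\beta k'$ gives the claim. $\square$

Our building block is a version of the cycle pair of Urschel et al. [2017], with the diagonal chosen so that one of the two matrices is singular.

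**Example 1.** Let $N=r+1$. Let $C^+$ be the Laplacian of the $N$-cycle, with $2$ on the diagonal and $-1$ on each edge. Let $C^-$ be obtained by changing the entries of one edge to $+1$. Their eigenvalues are
$$4\sin^2\frac{\pi j}{N}\qquad\text{and}\qquad4\sin^2\frac{\pi(j+1/2)}{N},\qquad j=0,\dots,N-1, \tag{2}$$
respectively. Both are PSD, with ranks $r$ and $r+1$. Deleting any vertex leaves a path, and any two signings of a path are switchings of each other.

**Intuition.** This pair hides just one linear dependence. Now give each item $p$ attributes, each a position on the cycle, and multiply the similarities of the attributes. A set of $r$ items still misses a position in *every* attribute, so it detects nothing. The hidden losses of rank, however, multiply.

**Theorem 1.** *Let*
$$\gamma_r=\frac{\ln(1+1/r)}{\ln(r+1)}\ \ge\ \frac1{(r+1)\ln(r+1)} .$$
*For all $r\ge2$ and $k\ge1$, we have $c_r(k)\le(1+1/r)\,k^{-\gamma_r}$, and every algorithm of order $r$ has ratio at most $4k^{-\gamma_r/2}$. Both bounds hold with an extra factor of $2$ for kernels with eigenvalues at most $k^2$.*

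*Proof.* Let $p=\lfloor\log_Nk\rfloor$ and $k_0=N^p$. For $t>0$, define the PSD matrices $A^\pm=t\,(C^\pm)^{\otimes p}$, so that
$$A^\pm_{xy}=t\prod_{a=1}^pC^\pm_{x_ay_a},\qquad x,y\in[N]^p .$$

Let $E\subseteq[N]^p$ have at most $r$ elements. For each coordinate $a$, the set $E_a=\{x_a:x\in E\}$ omits a vertex of the cycle. By Example 1, there are signs $s_a(u)$ with $C^-_{uv}=s_a(u)s_a(v)C^+_{uv}$ for all $u,v\in E_a$. Setting $s(x)=\prod_as_a(x_a)$ gives $A^-_{xy}=s(x)s(y)A^+_{xy}$ on $E$. Hence $\det A^-_E=\det A^+_E$, and the kernels are $r$-equivalent.

The rank of $A^+$ is $r^p$. Since $N^{p+1}>k$, Lemma 1 applies with
$$\alpha=(r/N)^p=(1+1/r)N^{-\gamma_r(p+1)}\le(1+1/r)k^{-\gamma_r}.$$
The matrix $A^-$ is nonsingular, so we may take $\beta\to1$ as $t\to\infty$. This proves the first two bounds, because $\sqrt{8(1+1/r)}<4$.

Finally, $\sin(\pi/2N)\ge1/N$. For $t=(N^2/4)^p$, Equation 2 thus gives $A^-\succeq I$ and $\|A^\pm\|\le N^{2p}\le k^2$. In this case we take $\beta=1/2$. $\square$

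**Corollary 1.1.** *Over unrestricted kernels, any fixed positive accuracy or ratio requires order $r=\Omega(\log k/\log\log k)$.*

Indeed, either requirement forces $\gamma_r\ln k=O(1)$.

Polynomially small rank on graphs without short odd cycles is known from work on minrank [Haviv, 2018, Golovnev and Haviv, 2020]. Those constructions do not supply what is needed here, namely two matrices that are both PSD and agree on all small principal minors.

## 3 Optimizing from Low-Order Minors

We now show that the exponent in Theorem 1 is optimal up to a factor $O(\log r)$.

**Theorem 2.** *Let $\kappa=k^{-1/\lceil r/2\rceil}$. Then $c_r(k)\ge\kappa$. Moreover, given an oracle for the exact principal minors of size at most $r$, a randomized algorithm achieves ratio $\kappa/3$ with a number of queries and real-number operations polynomial in $n$, uniformly in $r$.*

In particular, any order $r\ge2\log_2k$ gives accuracy $1/2$ and ratio $1/6$, whatever the eigenvalues. The idea is to discard items until the slate splits into mutually orthogonal pieces that can each be reconstructed. Equation 1 ensures that the surviving items lose no engagement. Let $\rho=\lfloor(r-1)/2\rfloor$, so that $\rho+1=\lceil r/2\rceil$.

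**Local Reconstruction.** The next lemma is the cycle argument of Rising et al. [2015] and Urschel et al. [2017]. A proof is included in the supplement.

**Lemma 2.** *If the similarity graph induced on $V$ has a spanning tree of depth at most $\rho$, then a switching of $L_V$ can be computed in polynomial time from the minors of size at most $r$.*

**Carving.** We use random ball carving in the style of Calinescu et al. [2001], with a telescoping analysis as in Mendel and Naor [2007]. Work in the similarity graph induced on a set $W$. Fix an integer $0\le h\le\rho$ and a set of centers $Z\subseteq W$ such that every item is within distance $h$ of $Z$.

Order $Z$ uniformly at random, and independently draw $j$ uniformly from $\{h,\dots,\rho\}$. For each item $x$, let $z(x)$ be the first center within distance $j+1$ of $x$. *Keep* $x$ if $z(x)$ is within distance $j$. Let $K$ be the set of kept items, and let $n_j(x)$ count the centers within distance $j$ of $x$.

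**Lemma 3.** *A switching of $L_K$ can be computed in polynomial time from the minors of size at most $r$. For every $x\in W$,*
$$\Pr[x\in K]\ge n_{\rho+1}(x)^{-1/(\rho-h+1)}.$$

*Proof.* Suppose that $x,y\in K$ are adjacent. Then $z(x)$ is within distance $j+1$ of $y$, so $z(y)$ comes no later than $z(x)$. By symmetry, $z(x)=z(y)$. Thus $L_K$ is block diagonal, and each block lies in a ball of radius $j\le\rho$. Apply Lemma 2 to each ball and restrict to the block.

Given $j$, item $x$ is kept with probability $n_j(x)/n_{j+1}(x)$. By the arithmetic-geometric mean inequality, the average of these ratios is at least $(n_h(x)/n_{\rho+1}(x))^{1/(\rho-h+1)}$. Finally, $n_h(x)\ge1$. $\square$

**The Surrogate.** Suppose that every item of $S\subseteq W$ is kept with probability at least $c$. Equation 1 and monotonicity give
$$c\,f(S)\le\mathbb E\sum_{x\in S\cap K}\tau_x(S)\le\mathbb Ef(S\cap K)\le f(S). \tag{3}$$
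Hence $g(S)=\mathbb Ef(S\cap K)/c$ has accuracy $c$, and it has order $r$ by Lemma 3. Taking $W=Z=S$ and $h=0$ allows $c=\kappa$. This proves the first part of Theorem 2. The algorithm combines the same carving with multiplicative weights and is given in the supplement.

Applying Theorems 1 and 2 to $tL$ as $t\to\infty$ also gives a statement about ranks. Two $r$-equivalent $k\times k$ kernels have ranks within a factor $k^{1/\lceil r/2\rceil}$ of each other, and the factor $k^{\gamma_r}$ occurs whenever $k$ is a power of $r+1$.

**Doubling Graphs.** The factor $\log r$ disappears if we measure an instance by its dimension instead of its slate size. A graph has *doubling constant* at most $\Lambda$ if, for every real $R>0$, each ball of radius $R$ can be covered by $\Lambda$ balls of radius $R/2$.

**Theorem 3.** *Let $\Lambda\ge3$, and consider kernels whose similarity graph has doubling constant at most $\Lambda$. The best accuracy of order $r$ that holds for all slate sizes lies between $\Lambda^{-12/r}$ and $\Lambda^{-1/(4r)}$.*

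The proof is in the supplement.

## 4 Dependence on the Spectrum

We return to the parameter $m$ used by Gillenwater et al., beginning with order two.

**Theorem 4.** *Let $m>1$ and $M=\min\{m,\sqrt k\}$. Then*
$$\frac1{4M}\le c_2(k,m)\le\frac{87}M .$$
*On kernels with eigenvalues at most $m-1$, every algorithm of order two has ratio at most $46/\sqrt M$. On the same kernels, a randomized algorithm that uses only $m$ and the diagonal of $L$ has ratio at least $1/(2\sqrt m+3)$.*

Thus for $k\ge m^2$, no pairwise surrogate improves on accuracy $1/m$ by more than a constant factor. This holds whether or not the surrogate is submodular or efficiently computable. In the same range, SIC and PIC have worst-case ratio $O(1/\sqrt m)$. We prove the impossibility statements here and the two guarantees in the supplement.

*Proof of the impossibility statements.* Orthonormal bases of $\mathbb R^d$ are *mutually unbiased* if vectors from different bases have inner product $\pm1/\sqrt d$. When $d\ge4$ is a power of $4$, there are $d/2+1$ such bases [Cameron and Seidel, 1973, Calderbank et al., 1997].

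Both bounds are trivial if $M<14$. Otherwise let $t=\lfloor M/14\rfloor\ge M/28$, and let $d$ be the power of $4$ with $32t\le d<128t$. Put $k_0=td$, so that $k_0<128t^2\le k$.

Let $U$ be the Gram matrix of $t$ mutually unbiased bases of $\mathbb R^d$. Let $V$ be the Gram matrix of $4t$ mutually unbiased bases of $\mathbb R^{d/4}$, which exist because $4t\le d/8$. In both cases list the vectors basis by basis. Let $J_b$ be the $k_0\times k_0$ block diagonal matrix with all-ones blocks of size $b$. Define the PSD matrices
$$A^+=U+\frac{J_d}{\sqrt d},\qquad A^-=\frac{I+V}2+\frac{J_{d/4}}{\sqrt d}.$$
The first is, up to scale, the Gram matrix of de Caen's [2000] equiangular lines.

Both matrices have diagonal entries $1+1/\sqrt d$, and all their off-diagonal entries have magnitude $1/\sqrt d$. They are therefore $2$-equivalent. Their norms are at most $t+\sqrt d$ and $2t+\frac12+\sqrt d/4$, respectively, and both are at most $13t\le m-1$.

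The rank of $A^+$ is at most $d+t\le33d/32$, whereas $A^-\succeq I/2$. Lemma 1 applies with $\alpha=33/(32t)$ and $\beta=1/3$, giving $\alpha/\beta\le87/M$ and $\sqrt{8\alpha}/\beta\le46/\sqrt M$. $\square$

At the other extreme, we can fix $m$ and let the order grow. The terms of the geometric series then decay, in the worst case, by a factor $1-1/m$ per step. The classical remedy is to use Chebyshev polynomials. The next theorem shows that no other use of the minors has a better exponential rate.

**Theorem 5.** *Let $m>1$, $k>r$ and $\theta=(\sqrt m-1)/(\sqrt m+1)$. Then*
$$\frac{4\theta^{r+1}}{\sqrt m}\ \le\ 1-c_r(k,m)\ \le\ 4\theta^r .$$

The proof is in the supplement.

## 5 Conclusion

For unrestricted kernels, every fixed-order approximation of induced cardinality loses a factor polynomial in the slate size, while logarithmic order loses only a constant. The same limits apply to a system trained on short slates and deployed on long ones.

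Our bounds match up to constants in the exponent for doubling graphs, and up to constant factors at order two when $k\ge m^2$. In general they leave a factor $O(\log r)$ in the exponent of $k$, which we have not closed. The lower bounds rely on unknown signs, so they do not apply when the kernel is known to be entrywise nonnegative. The guarantees assume exact minors, and we do not bound their sample complexity.

---

# Supplemental Material

## 1 Local Reconstruction

*Proof of Lemma 2.* Minors of sizes one and two give the diagonal of $L$ and the magnitudes of the other entries. Define the sign of a cycle in the similarity graph as the sign of the product of its entries. We first compute the sign of any given cycle of length $\ell\le r$.

Suppose that the cycle has no chord, and let $\pi$ be the product of its entries. The principal minor on its vertices equals $2(-1)^{\ell+1}\pi$ plus terms that involve only diagonal entries and squares of entries. Hence $\pi>0$ exactly when this minor is unchanged by replacing every entry with its magnitude, which we can test.

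A chord splits a cycle into two shorter cycles whose signs multiply to the original sign. Their lengths satisfy $(\ell_1-2)+(\ell_2-2)=\ell-2$, so the recursion ends with at most $\ell-2$ chordless cycles.

Some switching of $L_V$ is positive on every edge of the spanning tree. In that switching, the sign of any other edge equals the sign of the cycle it closes with the tree. Switching preserves cycle signs, and this cycle has length at most $2\rho+1\le r$. All entries are thus determined. $\square$

## 2 The Algorithm of Theorem 2

We use the standard guarantee for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. For any gain vectors $b_1,\dots,b_T\in[0,u]^n$, the distributions
$$w_t(j)\propto\exp\Big(\eta\sum_{s<t}b_s(j)\Big),\qquad \eta=u^{-1}\sqrt{8\ln n/T},$$
satisfy
$$\sum_t\langle w_t,b_t\rangle\ge\max_j\sum_tb_t(j)-u\sqrt{T\ln n/2}. \tag{4}$$
Combining reweighting with a symmetry argument for random samples is an idea from Clarkson [1995].

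Assume $n\ge2$ and $L\neq0$, since the problem is otherwise trivial. Let $u=\max_jf(\{j\})\le\mathrm{OPT}$ and $T=\lceil5k^2\kappa^{-2}\ln n\rceil$. To *carve* a set $W$ of at most $k$ items, apply Lemma 3 with $Z=W$ and $h=0$. Each item is then kept with probability at least $\kappa$. In round $t$:

1. Draw $x_1,\dots,x_k$ independently from $w_t$. Let $R_t=\{x_1,\dots,x_{k-1}\}$ and $W_t=R_t\cup\{x_k\}$.
2. For each $j\notin R_t$, carve $R_t\cup\{j\}$ with fresh randomness to obtain $K$. Set $b_t(j)=\tau_j(K)$ if $j\in K$.
3. Set all other gains to zero.

Output $W_t$ for a uniformly random $t$, padded arbitrarily to size $k$.

The gains lie in $[0,u]$ by Equation 1, and they can be computed by Lemma 3. Since $\kappa\ge1/k$, the number of rounds is polynomial.

*Proof of the ratio.* For $x\in W$, let $\sigma_x(W)$ be the expectation of $\mathbf 1[x\in K]\,\tau_x(K)$ when $W$ is carved. As in Equation 3,
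$$\sigma_x(W)\ge\kappa\,\tau_x(W),\qquad\sum_{x\in W}\sigma_x(W)\le f(W).$$
Given the earlier rounds, $x_1,\dots,x_k$ are exchangeable. Therefore
$$k\,\mathbb E\langle w_t,b_t\rangle=\mathbb E\sum_{a=1}^k\mathbf 1[x_a\text{ is drawn exactly once}]\,\sigma_{x_a}(W_t)\le\mathbb Ef(W_t). \tag{5}$$

Let $S^*$ be an optimal slate. Monotonicity and Equation 1 give
$$\mathrm{OPT}\le f(R_t\cup S^*)\le f(R_t)+\sum_{j\in S^*\setminus R_t}\tau_j(R_t\cup\{j\}).$$
Since $f(R_t)\le f(W_t)$, it follows that
$$\sum_{j\in S^*}\mathbb E\,b_t(j)\ge\kappa\,\big(\mathrm{OPT}-\mathbb Ef(W_t)\big). \tag{6}$$

Let $F=\frac1T\sum_t\mathbb Ef(W_t)$. Bound the maximum in Equation 4 from below by the average over $S^*$, multiply by $k/T$, and take expectations. Equations 5 and 6 yield
$$F\ge\kappa(\mathrm{OPT}-F)-ku\sqrt{\frac{\ln n}{2T}}\ge\kappa(\mathrm{OPT}-F)-\frac\kappa3\,\mathrm{OPT}.$$
Thus $F\ge\frac{2\kappa}{3(1+\kappa)}\mathrm{OPT}\ge\frac\kappa3\mathrm{OPT}$. Padding cannot decrease $f$. $\square$

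## 3 Doubling Graphs

*Proof of Theorem 3.* For the guarantee we carve around a net, as in Gupta et al. [2003]. Take $W=[n]$ and $h=\lfloor\rho/2\rfloor$. Let $Z$ be a maximal set with pairwise distances at least $h+1$, chosen greedily in index order. Every item is within distance $h$ of $Z$.

A ball of radius $\rho+1\le2(h+1)$ is covered by at most $\Lambda^3$ balls of radius $(h+1)/4$. Each of these contains at most one center, so $n_{\rho+1}(x)\le\Lambda^3$. Also $\rho-h+1\ge\rho/2+1>r/4$. By Lemma 3, every item is kept with probability at least $\Lambda^{-12/r}$, and Equation 3 gives this accuracy for all slates.

For the impossibility bound, use the kernels $A^\pm$ from Theorem 1 with $p=\lfloor\log_3\Lambda\rfloor$ and $k=k_0=N^p$. Distance in their similarity graph is the maximum of the $p$ cycle distances, so balls are products of arcs.

An arc of radius $R$ has at most $2\lfloor R\rfloor+1\le3(2\lfloor R/2\rfloor+1)$ vertices and is therefore covered by three arcs of radius $R/2$. The doubling constant is thus at most $3^p\le\Lambda$, and direct sums preserve this bound. Letting $t\to\infty$ in Lemma 1 bounds the accuracy by $(1+1/r)^{-p}$. Since $p\ge\frac12\log_3\Lambda$ and $\ln(1+1/r)\ge2/(3r)$, this is at most $\Lambda^{-1/(4r)}$. $\square$

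## 4 Guarantees at Order Two

**Estimation.** The surrogate $\operatorname{Tr}L_S$ has accuracy $1/m$, because $\lambda/m\le\lambda/(1+\lambda)\le\lambda$ on $[0,m-1]$. It remains to achieve $1/(4\sqrt k)$. We square the entries, as in Gerzon's bound on equiangular lines [Lemmens and Seidel, 1973].

Discard items with zero diagonal, which contribute nothing. Write $A=L_S$, $D=\operatorname{diag}(A)$ and $C=D^{-1/2}AD^{-1/2}$. With $\circ$ denoting the entrywise product, let
$$Q=A\circ C,\qquad Q_{ij}=\frac{A_{ij}^2}{\sqrt{A_{ii}A_{jj}}},\qquad g(S)=\Phi(Q).$$
This surrogate has order two.

We first show that $f(S)\le g(S)$, by the majorization argument of Bapat and Sunder [1985]. The map $X\mapsto X\circ C$ preserves PSD matrices, the identity and the trace. Let $\{u_a\}$ and $\{v_b\}$ be orthonormal eigenbases of $Q$ and $A$. Then $P_{ab}=u_a^\top(v_bv_b^\top\circ C)u_a$ is doubly stochastic, and $\lambda_a(Q)=\sum_bP_{ab}\lambda_b(A)$. Concavity of $\lambda/(1+\lambda)$ gives $\Phi(Q)\ge\Phi(A)$.

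For the reverse bound, split the spectral decomposition as $A=X+Y$, where $X$ contains the $d$ eigenvalues that are at least $1$. Then $d+\operatorname{Tr}Y\le2f(S)$, and
$$Q=D^{-1/2}(X\circ X)D^{-1/2}+D^{-1/2}\big(Y\circ(2X+Y)\big)D^{-1/2}.$$
Both terms are PSD. The first has rank at most $d^2$, and the second has trace at most $2\operatorname{Tr}Y$. By eigenvalue interlacing, adding a PSD matrix of rank one increases $\Phi$ by at most $1$. Hence $g(S)\le d^2+2\operatorname{Tr}Y$.

If $d\le\sqrt k$, this is at most $2\sqrt k\,(d+\operatorname{Tr}Y)\le4\sqrt k\,f(S)$. If $d>\sqrt k$, then $g(S)\le k\le2\sqrt k\,f(S)$. $\square$

**Optimization.** Let $H$ consist of the $\nu=\min\{n,k\lceil\sqrt m\rceil\}$ items with the largest diagonal entries. Output a uniformly random $k$-subset $S$ of $H$. Equation 1 gives
$$\mathbb Ef(S)\ge\frac k\nu f(H)\ge\frac{f(H)}{\sqrt m+1}. \tag{7}$$
If $H=[n]$, this proves the claim. Otherwise let $q=\min\{1,\min_{i\in H}L_{ii}\}$. Every item $j\notin H$ has $f(\{j\})\le q$, so subadditivity gives
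$$\mathrm{OPT}\le f(H)+kq. \tag{8}$$

If $q=0$, Equations 7 and 8 suffice. Otherwise let $\tilde L=RL_HR$, where $R$ is diagonal with $R_{ii}=\sqrt{q/L_{ii}}\le1$. Then $\tilde L$ has diagonal $q$ and norm at most $m$. Moreover $\Phi(\tilde L_S)\le f(S)$, because $\tilde L_S$ has the same eigenvalues as $L_S^{1/2}R_S^2L_S^{1/2}\preceq L_S$.

Two distinct items both lie in $S$ with probability at most $(k/\nu)^2$. Using $\operatorname{Tr}\tilde L^2\le m\nu q$ and $\nu\ge k\sqrt m$, we get
$$\mathbb E\operatorname{Tr}\big((\tilde L_S)^2\big)\le kq^2+(k/\nu)^2m\nu q\le kq(1+\sqrt m).$$
By Cauchy–Schwarz, $\Phi(X)\ge(\operatorname{Tr}X)^2/(\operatorname{Tr}X+\operatorname{Tr}X^2)$ for every nonzero PSD matrix $X$. Since $\operatorname{Tr}\tilde L_S=kq$, Jensen's inequality gives $\mathbb Ef(S)\ge kq/(2+\sqrt m)$. Together with Equations 7 and 8, this yields $\mathrm{OPT}\le(2\sqrt m+3)\,\mathbb Ef(S)$. $\square$

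## 5 The Optimal Rate of Convergence

*Proof of Theorem 5.* Let $T_r$ be the Chebyshev polynomial of degree $r$, and define
$$e(x)=T_r\!\left(\frac{m-1-2x}{m-1}\right)\Big/\,T_r\!\left(\frac{m+1}{m-1}\right),\qquad P(x)=\frac{x\,(1-e(x))}{1+x}.$$
Since $e(-1)=1$, the function $P$ is a polynomial of degree $r$. Since $\frac{m+1}{m-1}=\frac12(\theta+\theta^{-1})$, we have $|e(x)|\le\varepsilon:=2\theta^r/(1+\theta^{2r})$ on $[0,m-1]$. Thus $g(S)=\operatorname{Tr}P(L_S)/(1-\varepsilon)$ has order $r$ and accuracy
$$\frac{1-\varepsilon}{1+\varepsilon}=\left(\frac{1-\theta^r}{1+\theta^r}\right)^2\ge1-4\theta^r .$$

For the other direction, take $A^\pm=\frac{m-1}4C^\pm$ from Example 1, with $N=r+1\le k$. These kernels are $r$-equivalent and have eigenvalues at most $m-1$. The Fourier series of the Poisson kernel gives
$$\frac1{1+(m-1)\sin^2(\omega/2)}=\frac1{\sqrt m}\sum_{a\in\mathbb Z}\theta^{|a|}e^{ia\omega}.$$
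When we sum over the eigenvalues in Equation 2, only multiples of $N$ survive, with alternating signs in the case of $A^-$. Hence
$$\frac{\Phi(A^\pm)}N=1-\frac1{\sqrt m}\cdot\frac{1\pm\theta^N}{1\mp\theta^N}.$$
Since $\Phi(A^-)\le N$, Lemma 1 gives
$$1-c_r(k,m)\ge\frac{\Phi(A^-)-\Phi(A^+)}{\Phi(A^-)}\ge\frac{4\theta^N}{\sqrt m\,(1-\theta^{2N})}\ge\frac{4\theta^{r+1}}{\sqrt m}.\qquad\square$$
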